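\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{palatino}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\setlist{noitemsep,topsep=6pt,parsep=0pt,partopsep=0pt}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\style}[1]{{\emph{#1}}}
\newcommand{\real}{{\mathbb R}}
\newcommand{\zed}{{\mathbb Z}}
\newcommand{\field}{{\mathbb F}}
\newcommand{\Dist}{{\mathfrak{D}}}
\newcommand{\ucat}{{\mathsf{ucat}}}
\newcommand{\scat}{{\mathsf{ucat}_s}}
\DeclareMathOperator{\Tor}{Tor}

\title{Strong Unimodal Category and Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A unimodal decomposition of a density is \style{strong} if every intersection of upper excursion sets of its components is empty or contractible. The least number of components is the \style{strong unimodal category}. We prove that a density on $\real^n$ with a strong decomposition into $k$ components has at most $(12k/\delta)^n$ persistence bars of relative length at least $\delta$. For fixed $n$ this order is attained whenever $k\geq n+1$ and $\delta\leq 1/(16n)$. We also prove that the $\ell^n$ norm of the prominences of its modes is at most the sum of the heights of the components. No convexity or smoothness is assumed. On the $n$-cube, positive Lipschitz densities have finite strong category, while for $n\geq 2$ there is a positive density, H\"older of every exponent below one, with unimodal category two and infinite strong category.
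\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

There are two common ways to say how many clusters a density has. One writes the density as a mixture of simple components and counts the summands. The other looks at its graph and counts peaks, or more generally the long bars in the persistent homology of its excursion sets. The second count can be computed and is stable under noise. The first is a minimum over an infinite-dimensional family of decompositions. One would like to know what the second says about the first.

For Gaussian components this question has a long history. A mixture of $k\geq 2$ Gaussians on $\real^n$, $n\geq 2$, can have $\binom kn+k$ modes \cite{AEH}. It has only finitely many \cite{AR}, and the general upper bounds of \cite{AEH,Nguyen} are exponential in $k^2$. These bounds use the formula for a Gaussian. There are also bounds on the number of long bars of a function in terms of its Lipschitz constant \cite{CEHM} or its Sobolev norms \cite{Coarse}. These use a metric on the domain.

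Here we have neither a formula nor a metric. We ask how much topology a sum of $k$ functions can have if we know only that their excursion sets intersect in contractible sets, as convex sets do.

\subsection{Strong unimodal category}

Let $\Dist(X)$ be the set of continuous, compactly supported functions $f\colon X\to[0,\infty)$ on a Hausdorff space $X$. We call them densities, and write $f^c=\{f\geq c\}$. A nonzero density is \style{unimodal} if $f^c$ is empty or contractible for every $c>0$. The \style{unimodal category} $\ucat(f)$ of Baryshnikov and Ghrist \cite{BG1} is the least number of unimodal densities with sum $f$. In their work on trees \cite{BG2} they introduced the following variant. Vectors are compared coordinatewise, and $|a|$ is the sum of the coordinates of $a$.

\begin{dfn}
A decomposition $f=u_1+\dots+u_k$ with $u_i\in\Dist(X)$ is \style{strong} if, writing $u=(u_1,\dots,u_k)$, the set
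\[
U_a=\{x\in X: u(x)\geq a\}
\]
is empty or contractible for every nonzero $a\in[0,\infty)^k$. The \style{strong unimodal category} $\scat(f)$ is the least such $k$, and is $\infty$ if there is none.
\end{dfn}

The two categories agree on trees. Baryshnikov and Ghrist suggested that beyond trees the strong one would be the easier to analyze, and left its study open. Govc \cite{Govc} determined $\ucat$ on the line and the circle in terms of variation, and he describes results of Hickok, Villatoro and Wang for a class of planar Morse functions. Assif and Baryshnikov \cite{AB} proved that computing $\scat$ on graphs is NP-hard. They also used the fact that the components of a strong decomposition give a good cover of the support, which bounds $\scat$ below by the covering type of Karoubi and Weibel \cite{KW}. That bound says nothing about a positive density on a cube. For such densities we know of no earlier lower bound that distinguishes $\scat$ from $\ucat$.

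\subsection{Contribution}

We show that the strong category controls the whole barcode, in every dimension. Let $N(f,\delta)$ count the bars of $f$, in all homological degrees, whose endpoints $b>d$ satisfy $b-d\geq\delta b$. For $f\in\Dist(\real^n)$ and $0<\delta\leq 1$, Theorem \ref{thm:bars} gives
\begin{equation}
\label{eq:main}
\scat(f)\ \geq\ \frac{\delta}{12}\,N(f,\delta)^{1/n}.
\end{equation}
The constant is absolute, and the bars may lie at arbitrarily different heights. For $k\geq n+1$ and $\delta\leq 1/(16n)$, Theorem \ref{thm:sharp} gives a density with $\scat(f)\leq k$ for which the right side is at least an absolute constant times $k/n^2$. Thus both the dependence on $k$ and the dependence on $\delta$ are optimal.

For modes we obtain more. If the modes of a strong mixture $f=\sum u_i$ on $\real^n$ have prominences $p_1,p_2,\dots$, then by Theorem \ref{thm:modes}
\begin{equation}
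\label{eq:variation}
\Big(\sum_\alpha p_\alpha^{\,n}\Big)^{1/n}\ \leq\ \sum_{i=1}^k\max u_i .
\end{equation}
For $n=1$ this is the triangle inequality for total variation, on which the one-dimensional theory rests. The same theorem shows that at most $\binom{n+k-1}{n}\delta^{-n}$ modes have prominence at least $\delta$ times their height. This binomial coefficient is the one Sturmfels proposed for the number of modes of a Gaussian mixture \cite[Conjecture 5]{AEH}, although our bound does not decide that conjecture.

These results bear on which densities have finite strong category. On a cube, positive Lipschitz densities do (Theorem \ref{thm:lip}). Together with \eqref{eq:variation}, this identifies $\ell^n$ as the exact summability condition on prominences (Corollary \ref{cor:ln}). For $n\geq 2$, H\"older regularity does not suffice, even when $\ucat(f)=2$ (Theorem \ref{thm:gap}).

The method is to attach to a point $x$ the rational functions on projective $n$-space with poles of orders proportional to $u_1(x),\dots,u_k(x)$ along $k$ general hyperplanes. For a strong decomposition, separate clusters give linearly independent spaces of functions, and we count dimensions. Several ingredients are borrowed. Resolutions of monomial modules by order complexes are from \cite{BS,GPW}. The link between homological vanishing and the length or regularity of such resolutions is standard; see \cite{KM}. Counting by means of generic linear forms goes back to Stanley \cite{Stanley} and, for convex sets, Kalai \cite{Kalai}. Persistence is treated as a graded module as in \cite{ZC}, and our asymptotic dimensions are in the spirit of \cite{KK}.

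\section{Setup}
\label{sec:setup}

\subsection{Dimension}
\label{sec:dim}

Fix a field $\field$. For a compact Hausdorff space or pair, $H_j$ denotes the dual of \v Cech cohomology with coefficients in $\field$. This agrees with ordinary homology on finite complexes and has the exact sequence of a pair. Extending the field changes no ranks, so we take $\field$ uncountable.

Fix $n\geq 1$. Our only assumption on the Hausdorff space $X$ is
\begin{equation}
\label{eq:dim}
H_j(A)=0\quad\text{for all compact $A\subset X$ and all $j\geq n$.}
\end{equation}
This holds for subsets of $\real^n$, by Alexander duality. It holds for finite contractible $n$-dimensional complexes, by the sequence of the pair $(X,A)$; trees are the case $n=1$. An arbitrary finite $n$-dimensional complex satisfies it with $n+1$ in place of $n$.

Through \S\ref{sec:exact}, we assume that $X$ satisfies \eqref{eq:dim} and that $f=u_1+\dots+u_k$ is a strong decomposition of a nonzero $f\in\Dist(X)$.

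\subsection{Discretization}

Fix a \style{cap} $\kappa\in\{1,2,\dots,\infty\}$. For real $\lambda>0$ and integers $m$, define the finite posets
\[
G_\lambda=\{a\in\zed^k: 0\leq a_i\leq\kappa,\ U_{a/\lambda}\neq\emptyset\},
\qquad
G_\lambda^m=\{a\in G_\lambda: |a|\geq m\},
\]
where $U_0=X$. The set $G_\lambda$ is closed downward in $\zed_{\geq 0}^k$ and grows with $\lambda$. We identify a poset with its order complex, whose simplices are the chains $a_0<\dots<a_j$.

\begin{lem}
\label{lem:nerve}
If $P\subset G_\lambda\setminus\{0\}$ is closed upward in $G_\lambda$, then
$H_*(P)\cong H_*\big(\bigcup_{a\in P}U_{a/\lambda}\big)$.
These isomorphisms commute with the maps obtained by enlarging $P$ and $\lambda$, and extend to the resulting pairs.
\end{lem}

\begin{proof}
Let $W\subset X\times P$ be the compact union of the sets $U_{a_j/\lambda}\times[a_0,\dots,a_j]$ over all chains in $P$. The fiber of $W\to P$ over an interior point of $[a_0,\dots,a_j]$ is $U_{a_j/\lambda}$, which is contractible. The fiber of $W\to\bigcup_{a\in P} U_{a/\lambda}$ over $x$ is the complex $\{a\in P:a\leq\lambda u(x)\}$. This poset has a largest element, with coordinates $\min(\kappa,\lfloor\lambda u_i(x)\rfloor)$, so the fiber is a cone.

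By the Vietoris--Begle theorem, a continuous surjection of compact Hausdorff spaces with acyclic fibers induces isomorphisms in \v Cech cohomology \cite[\S6.9]{Spanier}. This applies to both projections. They commute with inclusions, and the five lemma handles pairs.
\end{proof}

For $1\leq m\leq\kappa$ let $Y_\lambda^m$ be the union of the sets $U_{a/\lambda}$, $a\in G_\lambda^m$. Rounding down $k$ numbers lowers their sum by less than $k$, and a coordinate that reaches the cap contributes at least $m$ by itself. Hence
\begin{equation}
\label{eq:sandwich}
f^{(m+k)/\lambda}\ \subset\ Y_\lambda^m\ \subset\ f^{m/\lambda}.
\end{equation}

\subsection{Bars and prominences}

For $s>s'>0$ let $r_j(s,s')$ be the rank of $H_j(f^s)\to H_j(f^{s'})$. By \eqref{eq:sandwich}, with $m$ large and $\lambda=(m+k)/s$, this map factors through $H_j(Y^m_\lambda)$, so its rank is finite. Consequently $f$ has a \style{barcode} in each degree $j$, namely its decorated persistence diagram \cite{CSGO}. This is a multiset of intervals in $(0,\max f]$ such that $r_j(s,s')$ is the number of intervals containing both $s$ and $s'$.

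A bar with endpoints $b>d\geq 0$ has \style{relative length} $(b-d)/b$. For $0<\delta\leq 1$, let $N_j(f,\delta)$ count the bars of degree $j$ and relative length at least $\delta$, and put $N=\sum_jN_j$.

In degree zero we also use a direct description, which needs no finiteness assumption on the set of local maxima.

\begin{dfn}
A \style{ranked list} is a finite or infinite sequence of distinct points $x_1,x_2,\dots$ whose \style{heights} $b_\alpha=f(x_\alpha)$ are positive and non-increasing. Let $d_\alpha$ be the supremum of those $c>0$ for which $x_\alpha$ lies in the same component of $f^c$ as an earlier point, and let $d_\alpha=0$ if there is no such $c$. The \style{prominence} of $x_\alpha$ is $b_\alpha-d_\alpha$.
\end{dfn}

Listing the local maxima of a Morse function gives their usual prominences. If $d_\alpha>0$ the supremum is attained, since there are finitely many earlier points and a nested intersection of compact connected sets is connected.

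\section{Rational functions}
\label{sec:rational}

\subsection{Poles}

Let $R=\field[t,y_1,\dots,y_n]$, graded by degree, with $R_d=0$ for $d<0$. Given nonzero linear forms $\ell_1,\dots,\ell_k\in R$, write $\ell^{-a}=\prod_i\ell_i^{-a_i}$. This is a homogeneous rational function of degree $-|a|$. Define the graded $R$-module
\[
M_\lambda=\sum_{a\in G_\lambda}R\,\ell^{-a}
\]
inside the fraction field of $R$. Among the simplicial chains of $G_\lambda$ with coefficients in that field, consider
\[
(K_\lambda)_j=\bigoplus_{a_0<\dots<a_j}R\,\ell^{-a_0}\,[a_0,\dots,a_j].
\]
These form a subcomplex, because $R\ell^{-a_0}\subset R\ell^{-a_1}$ when $a_0<a_1$. It is a complex of graded free $R$-modules. Adding the coefficients of a $0$-chain gives an augmentation $K_\lambda\to M_\lambda$.

\subsection{Exactness and independence}

The dimension of $X$ enters through the following statement.

\begin{thm}
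\label{thm:exact}
The forms $\ell_i$ can be chosen so that any $\min(k,n+1)$ of them are linearly independent and $K_\lambda\to M_\lambda$ is a free resolution for every $\lambda$ and every cap.
\end{thm}

The proof is given in \S\ref{sec:exact}. Fix such forms. The first consequence is that separate clusters give independent functions.

\begin{lem}
\label{lem:indep}
Let $c>0$ and let $m\geq\lambda c$ be an integer. For a component $C$ of $f^c$, let $V_C$ be the sum of the spaces $R_{|a|-m}\,\ell^{-a}$ over all $a\in G_\lambda^m$ with $U_{a/\lambda}\subset C$. Then the sum of the spaces $V_C$ is direct.
\end{lem}

\begin{proof}
For $a\in G^m_\lambda$ the set $U_{a/\lambda}$ is connected and lies in $f^c$, so it determines a component $C$. Comparable elements have nested sets and determine the same component. The part of $K_\lambda$ with coefficients of degree $-m$ involves only chains in $G_\lambda^m$. It therefore splits as a direct sum of complexes indexed by the components.

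A relation $\sum v_C=0$ with $v_C\in V_C$ lifts to a $0$-chain $\sum\xi_C$ with augmentation zero. By Theorem \ref{thm:exact} this chain is a boundary. So each $\xi_C$ is a boundary, and its augmentation $v_C$ is zero.
\end{proof}

\section{Sweeping}
\label{sec:sweep}

\begin{thm}
\label{thm:modes}
Let $X$ satisfy \eqref{eq:dim} and let $f=u_1+\dots+u_k$ be a strong decomposition. For every ranked list the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\big(\sum_\alpha(b_\alpha-d_\alpha)^n\big)^{1/n}\leq\sum_i\max u_i$.
\item For $0<\delta\leq 1$, the number of $\alpha$ with $b_\alpha-d_\alpha\geq\delta b_\alpha$ is at most
\[
\sum_{j=0}^n\binom nj\binom{k-1}{j}\delta^{-j}\ \leq\ \binom{n+k-1}{n}\delta^{-n}.
\]
\item $\sum_\alpha(1-d_\alpha/b_\alpha)^n\leq 2^n\binom{n+k-1}{n}$.
\end{enumerate}
\end{thm}

We assign a width to each cluster and sweep the level downward. Widths grow at least at unit speed, and their $n$-th powers are superadditive when clusters merge.

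\subsection{Widths}

In this section the cap is $\infty$. For a finite nonempty set $A\subset[0,\infty)^k$ and $c>0$, put
\[
E_\lambda(A,c)=\sum_{a\in A}R_{|\lfloor\lambda a\rfloor|-\lceil\lambda c\rceil}\;\ell^{-\lfloor\lambda a\rfloor},
\qquad
\rho(A,c)=\liminf_{\lambda\to\infty}\frac{\big(n!\,\dim E_\lambda(A,c)\big)^{1/n}}{\lambda},
\]
where $\lambda$ runs over the reals and floors are taken coordinatewise. We call $\rho$ the \style{width}. Since $\dim R_d=\binom{d+n}{n}$ for $d\geq 0$, a single vector has width
\begin{equation}
\label{eq:single}
\rho(\{a\},c)=\max(|a|-c,0).
\end{equation}
Write $A\preceq A'$ if each element of $A$ is at most some element of $A'$.

\begin{lem}
\label{lem:width}
Widths have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\rho(\mu A,\mu c)=\mu\,\rho(A,c)$ for $\mu>0$.
\item If $A\preceq A'$, then $\rho(A,c)\leq\rho(A',c)$.
\item If $0<c'<c\leq\max_{a\in A}|a|$, then $\rho(A,c')\geq\rho(A,c)+c-c'$.
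\item If $A_\nu\preceq u(C_\nu)$ for finitely many distinct components $C_\nu$ of $f^c$, then
$\rho(\bigcup_\nu A_\nu,c)^n\geq\sum_\nu\rho(A_\nu,c)^n$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from $E_\lambda(\mu A,\mu c)=E_{\lambda\mu}(A,c)$, and (b) from $E_\lambda(A,c)\subset E_\lambda(A',c)$. For (d), apply Lemma \ref{lem:indep} with $m=\lceil\lambda c\rceil$. Since $E_\lambda(A_\nu,c)\subset V_{C_\nu}$, the dimensions add, and lower limits are superadditive.

If $\rho(A,c)=0$, then (c) follows from (b) and \eqref{eq:single}. Otherwise we use Macaulay's theorem: among subspaces $V\subset R_d$ of a given dimension, the span of the lexicographically first monomials minimizes $\dim R_1V$ \cite[\S4.2]{BH}. The first $\binom{p+n}{n}$ monomials span $t^{d-p}R_p$. By iteration, for integers $p,w\geq 0$,
\[
\dim V\geq\binom{p+n}{n}\quad\Longrightarrow\quad\dim R_wV\geq\binom{p+w+n}{n}.
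\]
For $V\neq 0$, taking the largest possible $p$ gives
\[
(n!\dim R_wV)^{1/n}\geq(n!\dim V)^{1/n}+w-n-1.
\]
After clearing denominators this applies to $V=E_\lambda(A,c)$ for large $\lambda$. With $w=\lceil\lambda c\rceil-\lceil\lambda c'\rceil$ we have $R_wV\subset E_\lambda(A,c')$. Divide by $\lambda$ and take lower limits.
\end{proof}

The next bound depends on the number of components and not on their heights.

\begin{lem}
\label{lem:total}
If $\sigma>0$ and $|a|\leq 1+\sigma$ for all $a\in A$, then
\[
\rho(A,1)^n\leq\sum_{j=0}^n\binom nj\binom{k-1}{j}(1+\sigma)^j\sigma^{n-j}.
\]
\end{lem}

\begin{proof}
Put $B=\lfloor\lambda(1+\sigma)\rfloor$ and $m=\lceil\lambda\rceil$, with $\lambda$ so large that $B\geq m$. The space $E_\lambda(A,1)$ is spanned by fractions $g\ell^{-a}$ with $a\in\zed_{\geq0}^k$, $|a|\leq B$ and $g\in R_{|a|-m}$. For each $J\subset\{2,\dots,k\}$ of size $j\leq n$, complete $\ell_1$ and the $\ell_i$, $i\in J$, to a basis of $R_1$ by forms $w_1,\dots,w_{n-j}$. We claim that every such fraction is a linear combination of the functions
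\begin{equation}
\label{eq:partial}
\ell_1^{\,\nu}\,w^\beta\prod_{i\in J}\ell_i^{-a_i},
\qquad a_i\geq 1,\quad\sum_{i\in J}a_i\leq B,\quad \beta\geq 0,\quad|\beta|\leq B-m,
\end{equation}
where $\nu\in\zed$ is determined by the degree being $-m$.

Induct on $a_2+\dots+a_k$, and let $J=\{i\geq 2:a_i>0\}$. If $|J|>n$, write $\ell_1=\sum_{i\in J}\gamma_i\ell_i$ and multiply the fraction by $1=\sum\gamma_i\ell_i/\ell_1$. Each term moves one unit from some $a_i$ to $a_1$, so induction applies. If $|J|\leq n$, expand $g$ in the basis chosen for $J$. In a monomial divisible by some $\ell_i$, $i\in J$, we cancel that factor and use induction. The other monomials give functions of the form \eqref{eq:partial}. This proves the claim, and so
\[
\dim E_\lambda(A,1)\leq\sum_{j=0}^n\binom{k-1}{j}\binom Bj\binom{B-m+n-j}{n-j}.
\]
Multiply by $n!/\lambda^n$ and let $\lambda\to\infty$.
\end{proof}

\subsection{The sweep}

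\begin{proof}[Proof of Theorem \ref{thm:modes}]
Passing to initial segments, we may assume the list is finite. At a level $s>0$, group the indices with $b_\alpha\geq s$ into \style{clusters} according to the component of $f^s$ containing $x_\alpha$. The least index in a cluster is its \style{leader}. Thus $\alpha$ is a leader exactly when $d_\alpha<s\leq b_\alpha$.

We run two sweeps. For a nonempty set $\Gamma$ of indices with $b_\alpha\geq s$, the \style{absolute} sweep uses
\[
\rho_\Gamma(s)=\rho\big(\{u(x_\alpha)\}_{\alpha\in\Gamma},s\big),
\qquad
p_\alpha(s)=b_\alpha-\max(d_\alpha,s).
\]
The \style{relative} sweep has a parameter $\sigma>0$. It uses the vectors
$v_\alpha(s)=\min\big(1/s,(1+\sigma)/b_\alpha\big)\,u(x_\alpha)$ and
\[
\rho_\Gamma(s)=\rho\big(\{v_\alpha(s)\}_{\alpha\in\Gamma},1\big),
\qquad
p_\alpha(s)=\min\Big(\sigma,\ \frac{b_\alpha}{\max(d_\alpha,s)}-1\Big).
\]
In both sweeps $p_\alpha$ is continuous and $p_\alpha(b_\alpha)=0$. By Lemma \ref{lem:width}(b,c), $\rho_\Gamma(s)$ does not decrease when $\Gamma$ is enlarged or $s$ is lowered. By Lemma \ref{lem:width}(a,d) and the inequality $s\,v_\alpha(s)\leq u(x_\alpha)$, the quantity $\rho_\Gamma(s)^n$ is superadditive over distinct clusters at level $s$. We claim that every cluster $\Gamma$ at every level $s$ satisfies
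\begin{equation}
\label{eq:sweep}
\rho_\Gamma(s)\geq\Big(\sum_{\alpha\in\Gamma}p_\alpha(s)^n\Big)^{1/n}.
\end{equation}

Call $0$ and the numbers $b_\alpha$, $d_\alpha$, $b_\alpha/(1+\sigma)$ \style{breakpoints}. At $s=b_1$ the right side of \eqref{eq:sweep} vanishes. Suppose the claim holds at a positive breakpoint $s$, let $s'$ be the next lower one, and take $s'<\tau<s$. The indices present and the leaders are the same at $\tau$ as at $s$. Since clusters can only merge, the clusters are also the same. In a cluster $\Gamma$, only the term of the leader $\beta$ changes. By the triangle inequality in $\ell^n$, it suffices to show that
\begin{equation}
\label{eq:step}
\rho_\Gamma(\tau)-\rho_\Gamma(s)\geq p_\beta(\tau)-p_\beta(s).
\end{equation}

In the absolute sweep this is Lemma \ref{lem:width}(c). In the relative sweep, if $b_\beta/(1+\sigma)\geq s$, the right side of \eqref{eq:step} is zero. Otherwise $b_\alpha/(1+\sigma)\leq s'$ for all $\alpha\in\Gamma$, so $v_\alpha(\tau)=(s/\tau)v_\alpha(s)$ and $|v_\beta(s)|=b_\beta/s\geq1$. Lemma \ref{lem:width}(a,c) gives
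$\rho_\Gamma(\tau)\geq(s/\tau)\big(\rho_\Gamma(s)+1-\tau/s\big)$. Since $\rho_\Gamma(s)\geq p_\beta(s)=b_\beta/s-1$, we get
\[
\rho_\Gamma(\tau)-\rho_\Gamma(s)\geq\Big(\frac s\tau-1\Big)\big(1+\rho_\Gamma(s)\big)\geq\frac{b_\beta}{\tau}-\frac{b_\beta}{s},
\]
which is \eqref{eq:step}.

If $s'>0$, a cluster at level $s'$ is a union of clusters at level $\tau$ and of new indices with $p_\alpha(s')=0$. Apply monotonicity, then superadditivity at level $\tau$, and let $\tau\downarrow s'$. This gives \eqref{eq:sweep} at $s'$ and completes the induction. By superadditivity, \eqref{eq:sweep} also holds for the set of all indices when $s$ is small.

In the absolute sweep, every $u(x_\alpha)$ is at most the vector $(\max u_i)_i$. So the left side of \eqref{eq:sweep} is at most $\sum\max u_i$, by Lemma \ref{lem:width}(b) and \eqref{eq:single}. Letting $s\to 0$ proves (i).

In the relative sweep $|v_\alpha(s)|\leq 1+\sigma$. Letting $s\to0$ and using Lemma \ref{lem:total}, we obtain
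\[
\sum_\alpha\min\Big(\sigma,\frac{b_\alpha}{d_\alpha}-1\Big)^n\leq\sum_{j=0}^n\binom nj\binom{k-1}{j}(1+\sigma)^j\sigma^{n-j},
\]
with $b_\alpha/0=\infty$. Recall that $\sum_j\binom nj\binom{k-1}j=\binom{n+k-1}{n}$. For (ii), take $\sigma=\delta/(1-\delta)$ and divide by $\sigma^n$; the case $\delta=1$ follows by a limit. For (iii), take $\sigma=1$ and use $1-d/b\leq\min(1,b/d-1)$.
\end{proof}

Equality holds in (i) for the maximum of a single unimodal density. For $n=1$ and integer $1/\delta$, the first bound in (ii) is also attained, on an interval. Start with $u=(1,0,\dots,0)$. Moving to the right, alternately lower $u_1$ by $\delta$ and raise $u_2$ by $\delta$ until $u_1=0$, then do the same with $u_2$ and $u_3$, and so on. This gives $1+(k-1)/\delta$ peaks of height $1$, separated by valleys of depth $\delta$.

\section{Counting bars}
\label{sec:bars}

\begin{thm}
\label{thm:bars}
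Let $X$ satisfy \eqref{eq:dim} and let $f\in\Dist(X)$ have $\scat(f)\leq k$. For $0<\delta\leq1$ and all $j$,
\[
N_j(f,\delta)\leq\binom nj\Big(\frac{6k}{\delta}\Big)^n,
\qquad\text{and hence}\qquad
N(f,\delta)\leq\Big(\frac{12k}{\delta}\Big)^n .
\]
\end{thm}

In positive degrees there are no clusters to separate. We use instead the fact that $K_\lambda$, restricted to a general line through the origin, computes the persistent homology of the filtration $G_\lambda^m$. A long bar appears on every such line, and interpolation shows that many lines contribute independently.

\subsection{Interpolation}

\begin{lem}
\label{lem:interp}
Fix a cap, let $\lambda'\leq\lambda$, and put $Q=M_\lambda/M_{\lambda'}$. Let $m$ and $q\geq 1$ be integers and $h=nq$. The rank $r$ of
\[
H_j(G_\lambda^m,G_{\lambda'}^m)\longrightarrow H_j(G_\lambda^{m-h},G_{\lambda'}^{m-h})
\]
satisfies $q^n\,r\leq\binom nj\dim Q_{h-m-jq}$.
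\end{lem}

\begin{proof}
The complex $K_{\lambda'}$ is spanned by part of the basis of $K_\lambda$, and $M_{\lambda'}\subset M_\lambda$. By Theorem \ref{thm:exact} and the long exact sequence, $K_\lambda/K_{\lambda'}$ is a free resolution of $Q$.

Call $\zeta\in\field^n$ \style{good} if $\ell_i(1,\zeta)\neq 0$ for all $i$. Put $T_\zeta=R/(y_1-\zeta_1t,\dots,y_n-\zeta_nt)\cong\field[t]$. For good $\zeta$, each $\ell_i$ becomes a nonzero multiple of $t$ in $T_\zeta$. Substitution therefore identifies $K_\lambda\otimes T_\zeta$ with
\[
\bigoplus_{a_0<\dots<a_j}\field[t]\,t^{-|a_0|}\,[a_0,\dots,a_j],
\]
with the simplicial boundary. Its part of degree $-m$ is the chain complex of $G_\lambda^m$, and multiplication by $t$ is the inclusion into the chain complex of $G^{m-1}_\lambda$. The same holds for $\lambda'$. Thus $r$ is the rank of multiplication by $t^h$ on $\Tor_j^R(Q,T_\zeta)_{-m}$.

Choose a grid $Z=Z_1\times\dots\times Z_n$ of good points with $|Z_i|=q$. A general translate of any such grid will do. Put
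\[
g_i=\prod_{z\in Z_i}(y_i-zt),\qquad B=R/(g_1,\dots,g_n),\qquad T=\bigoplus_{\zeta\in Z}T_\zeta,
\]
and let $\pi\colon B\to T$ be the natural map. The Lagrange polynomial $\prod_i\prod_{z\in Z_i\setminus\{\zeta_i\}}(y_i-zt)$ maps to a nonzero multiple of $t^{n(q-1)}$ in $T_\zeta$ and to zero in the other summands. Hence $t^hT\subset\pi(B)$. Both $B$ and $T$ are free of rank $q^n$ over $\field[t]$, so this also shows that $\pi$ is injective.

It follows that multiplication by $t^h$ on $T$ factors through $B$, as the $R$-linear map $\pi^{-1}t^h$ of degree $h$ followed by $\pi$. On $\Tor$ we get
\[
\Tor_j^R(Q,T)_{-m}\longrightarrow\Tor_j^R(Q,B)_{h-m}\longrightarrow\Tor_j^R(Q,T)_{h-m},
\]
and the composite has rank $q^nr$. The $g_i$ are monic in different variables and so form a regular sequence. Their Koszul complex resolves $B$, which shows that the middle space is a subquotient of a sum of $\binom nj$ copies of $Q_{h-m-jq}$.
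\end{proof}

\subsection{Summing over levels}

\begin{proof}[Proof of Theorem \ref{thm:bars}]
Take a strong decomposition with $k$ components, adding zero components if necessary. For an integer $q\geq 1$ put
\[
h=nq,\qquad m=\lceil 2h/\delta\rceil,\qquad\gamma=\frac{m+k}{m-h},
\]
and use the cap $\kappa=m$. As $q\to\infty$ we have $\gamma^{-2}\to(1-\delta/2)^2>1-\delta$. Take $q$ so large that $\gamma^{-2}>1-\delta$.

A bar with upper endpoint $b$ and relative length at least $\delta$ contains $[b/\gamma^2,b)$. Let $s$ be the largest integer power of $\gamma$ in the bar. Then $s\geq b/\gamma$, so the bar contains $s$ and $s/\gamma$ but not $\gamma s$. Therefore
\begin{equation}
\label{eq:slices}
N_j(f,\delta)\leq\sum_{s\in\gamma^{\zed}}\big(r_j(s,s/\gamma)-r_j(\gamma s,s/\gamma)\big).
\end{equation}
By the exact sequence of a pair, the summand is the rank of
\begin{equation}
\label{eq:relative}
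H_j(f^s)\longrightarrow H_j(f^{s/\gamma},f^{\gamma s}).
\end{equation}

Set $\lambda=(m+k)/s$ and $\lambda'=\lambda/\gamma^2$. By \eqref{eq:sandwich},
\[
f^s\subset Y_\lambda^m\subset Y_\lambda^{m-h}\subset f^{s/\gamma},
\qquad
Y_{\lambda'}^m\subset Y_{\lambda'}^{m-h}\subset f^{\gamma s}.
\]
So \eqref{eq:relative} factors through $H_j(Y^m_\lambda,Y^m_{\lambda'})\to H_j(Y^{m-h}_\lambda,Y^{m-h}_{\lambda'})$. By Lemma \ref{lem:nerve} this is the map of Lemma \ref{lem:interp}. Writing $D(\lambda)=\dim(M_\lambda)_{h-m-jq}$, we find that the summand in \eqref{eq:slices} is at most
\[
q^{-n}\binom nj\big(D(\lambda)-D(\lambda/\gamma^2)\big).
\]

The function $D$ is nonnegative and non-decreasing. Because of the cap, $M_\lambda\subset R\,(\ell_1\cdots\ell_k)^{-m}$. Since $h-m-jq<0$, this gives $D(\lambda)\leq\binom{km+n}{n}$ for every $\lambda$. The sum over $s$ splits into two telescoping sums, one for even and one for odd powers of $\gamma$. Hence
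\[
N_j(f,\delta)\leq 2\binom nj\,q^{-n}\binom{km+n}{n}.
\]
As $q\to\infty$ the right side tends to $2\binom nj(2nk/\delta)^n/n!$. Finally, $2n^n/n!\leq 3^n$ for all $n\geq1$.
\end{proof}

\section{Exactness}
\label{sec:exact}

It remains to prove Theorem \ref{thm:exact}. We first replace the forms $\ell_i$ by independent variables. Let $S=\field[z_1,\dots,z_k]$, and define
\[
M^S=\sum_{a\in G_\lambda}S\,z^{-a},\qquad K^S_j=\bigoplus_{a_0<\dots<a_j}S\,z^{-a_0}\,[a_0,\dots,a_j],
\]
using Laurent polynomials as coefficients. Both are graded by $\zed^k$.

\begin{lem}
\label{lem:pd}
The complex $K^S$ is a free resolution of $M^S$, and $M^S$ has projective dimension at most $n$.
\end{lem}

\begin{proof}
For $b\in\zed^k$, the coefficient of $z^{-b}$ in $K^S$ is the chain complex of $\{a\in G_\lambda:a\geq b\}$. If $z^{-b}\notin M^S$, this poset is empty. Otherwise it has a least element, the positive part of $b$, and is a cone. This proves exactness.

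Now tensor with $\field=S/(z_1,\dots,z_k)$. What remains in multidegree $-a$ is spanned by the chains with $a_0=a$, and the face that omits $a_0$ no longer contributes to the boundary. For $a\in G_\lambda$ this is, up to sign, the augmented chain complex of $P=\{a'\in G_\lambda:a'>a\}$ shifted by one. Hence
\[
\Tor^S_j(M^S,\field)_{-a}\cong\widetilde H_{j-1}(P).
\]
By Lemma \ref{lem:nerve}, $P$ has the homology of a compact subset of $X$. By \eqref{eq:dim}, the right side vanishes for $j>n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $M^S=z^{-b}I$ with $I\subset S$ a monomial ideal. Make $R$ an $S$-algebra by $z_i\mapsto\ell_i$, so that $K_\lambda=K^S\otimes_SR$. It suffices to arrange that
\begin{equation}
\label{eq:tor}
\Tor_j^S(S/I,R)=0\quad\text{for all }j>0.
\end{equation}
Indeed, then $K_\lambda$ resolves $M^S\otimes_SR$, and $I\otimes_SR\to R$ is injective, which identifies $M^S\otimes_SR$ with $M_\lambda$.

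If $k\leq n+1$, choose the $\ell_i$ linearly independent. Then $R$ is free over $S$ and \eqref{eq:tor} holds.

Suppose $k>n+1$. Let $\mathcal I$ be the countable set of proper monomial ideals $I'$, including zero, for which $S/I'$ has projective dimension at most $n+1$. By Lemma \ref{lem:pd}, either $I=S$ or $I\in\mathcal I$. The Auslander--Buchsbaum formula says that the depth and projective dimension of $S/I'$ add up to $k$ \cite[\S1.3]{BH}. So each $S/I'$ has depth at least $k-n-1$.

We choose linear forms $\theta_1,\dots,\theta_{k-n-1}\in S$ that are a regular sequence on all the $S/I'$ at once. At each step the quotients by the forms already chosen have positive depth. Each of their associated primes therefore meets the linear forms in a proper subspace. There are countably many such subspaces and $\field$ is uncountable, so the next form can avoid all of them.

Identify $S/(\theta_1,\dots,\theta_{k-n-1})$ with $R$, and let $\ell_i$ be the image of $z_i$. The groups in \eqref{eq:tor} are the Koszul homology of a regular sequence, and vanish. Finally, let $J$ be any set of $n+1$ indices. The ideal $(z_i:i\in J)$ lies in $\mathcal I$, and its quotient is a polynomial ring in $k-n-1$ variables. The $\theta$'s must span the linear forms of that ring. Thus the $\ell_i$, $i\in J$, span $R_1$ and are independent.
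\end{proof}

\section{Sharpness and finiteness}
\label{sec:examples}

\subsection{Many bars}

\begin{thm}
\label{thm:sharp}
Let $k\geq n+1$ and $0<\delta\leq 1/(16n)$. There is $f\in\Dist(\real^n)$ with $\scat(f)\leq k$ and
\[
N_j(f,\delta)\geq\Big(\frac{k}{128\,n^2\delta}\Big)^n\qquad\text{for all }0\leq j\leq n-1.
\]
\end{thm}

\begin{proof}
Let $L=\lfloor(k+n-1)/(2n)\rfloor$ and let $q$ be the largest even integer at most $1/(8n\delta)$. Then $L\geq k/(4n)$ and $q\geq 1/(16n\delta)$. Let $g\colon\real\to[0,1]$ equal $1$ on $\zed$, equal $0$ on $\zed+\frac12$, and be linear in between.

The function $\phi(s)=s+g(qs)/(2q)$ is non-decreasing on $[0,1]$. Extend it to a unimodal density supported in $[-1,2]$. Likewise extend $\psi(s)=n-s$ from $[0,n]$ to a unimodal density supported in $[-1,n]$. With $T=n+2$, consider the $2nL-n+1\leq k$ functions
\begin{gather*}
\phi(x_i-Tr),\qquad 1\leq i\leq n,\quad r=0,\dots,L-1,\\
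\psi(x_1+\dots+x_n-Tr),\qquad r=0,\dots,n(L-1).
\end{gather*}
Their excursion sets are slabs. Replace each function by its minimum with $\max(A-\|x\|,0)$, where $A$ is so large that nothing changes on $[0,TL]^n$. The supports are now compact and the excursion sets convex. So these functions form a strong decomposition of their sum $f$.

For $v\in\{0,\dots,L-1\}^n$ and $\eta\in[0,q]^n$, at most $n+1$ of the functions are nonzero at $Tv+\eta/q$, and their linear parts cancel:
\[
f(Tv+\eta/q)=n+\frac1{2q}\sum_{i=1}^ng(\eta_i).
\]
In the coordinates $\eta$, consider the spheres
\[
\Sigma=\partial\big([0,1]^{j+1}\big)\times\{1\}^{n-j-1},
\qquad
\Sigma'=\{\tfrac12\}^{j}\times\partial\big([\tfrac12,\tfrac32]^{n-j}\big).
\]
On $\Sigma$ at least $n-j$ coordinates are integers, so $f\geq s:=n+(n-j)/(2q)$. On $\Sigma'$ at least $j+1$ coordinates lie in $\zed+\frac12$, so $f\leq s-1/(2q)$. The flat disc bounded by $\Sigma$ meets $\Sigma'$ once, transversally, so the spheres have linking number $\pm1$.

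Translating by even vectors in $\eta$ and varying $v$ gives $(Lq/2)^n$ such pairs, lying in disjoint boxes. Linking numbers show that the classes of the spheres $\Sigma$ are independent in the complement of all the spheres $\Sigma'$. This complement contains $f^{s'}$ for $s'=s-1/(4q)$. Hence $r_j(s,s')\geq(Lq/2)^n$. A bar containing $s$ and $s'$ has relative length at least $1/(4qs)\geq 1/(8nq)\geq\delta$.
\end{proof}

\subsection{Lipschitz densities}

\begin{thm}
\label{thm:lip}
Let $f\colon[0,1]^n\to(0,\infty)$ be such that $\log f$ is $L$-Lipschitz for the maximum norm. Then $\scat(f)\leq(L+2)^n$.
\end{thm}

\begin{proof}
Let $m=\max(1,\lceil L\rceil)$. Triangulate the grid of mesh $1/m$ without adding vertices. Let $\varphi=(\varphi_v)$ be the barycentric coordinates, indexed by the $(m+1)^n$ vertices, and put $u=f\varphi$. The components of $u$ sum to $f$.

We first show that for $x,y$ in a common simplex and $\mu>0$,
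\begin{equation}
\label{eq:radial}
u(x)\geq\mu\,\varphi(y)\quad\Longrightarrow\quad f(y)\geq\mu.
\end{equation}
Put $\tau=\mu/f(x)$. Then $\varphi(x)\geq\tau\varphi(y)$, so $\tau\leq 1$ and $x=\tau y+(1-\tau)y'$ for some $y'$ in the simplex. Thus $\|x-y\|_\infty\leq(1-\tau)/m$, and $f(y)\geq e^{\tau-1}f(x)\geq\tau f(x)=\mu$.

Now let $a\neq0$ and $U_a\neq\emptyset$. The support of $a$ spans a simplex, so there is a point $x_*$ with $\varphi(x_*)=a/|a|$. Every $x\in U_a$ shares a simplex with $x_*$. Each point $y$ of the segment between them has $\varphi(y)=w/|w|$ for some convex combination $w$ of $a$ and $u(x)$. Since $a\leq w\leq u(x)$, \eqref{eq:radial} gives $f(y)\geq|w|$, and so $u(y)\geq w\geq a$. Thus $U_a$ is star-shaped about $x_*$.
\end{proof}

\begin{cor}
\label{cor:ln}
Let $p_2\geq p_3\geq\dots>0$. There is a density on $[0,1]^n$ of finite strong category, with a ranked list in which $x_\alpha$ has prominence $p_\alpha$ for all $\alpha\geq 2$, if and only if $\sum p_\alpha^n<\infty$.
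\end{cor}

\begin{proof}
Necessity is Theorem \ref{thm:modes}(i). Conversely, put $p_1=p_2$ and choose $\epsilon>0$ with $\sum(2\epsilon p_\alpha)^n\leq1$. In decreasing order of size, place dyadic cubes with disjoint interiors and sides in $[\epsilon p_\alpha,2\epsilon p_\alpha)$. This is possible because at each step the free region has positive volume and is a union of dyadic cubes of the current size. Let $f$ be $1$ plus a pyramid of height $p_\alpha$ on the $\alpha$-th cube. Then $f$ is positive and Lipschitz, so Theorem \ref{thm:lip} applies. The apexes form the required list.
\end{proof}

\subsection{The two categories}

\begin{thm}
\label{thm:gap}
For $n\geq 2$ there is a positive density $f$ on $[0,1]^n$, H\"older continuous of every exponent less than $1$, with $\ucat(f)=2$ and $\scat(f)=\infty$.
\end{thm}

\begin{proof}
Let $g\colon[0,1]\to[0,1]$ be a sum of symmetric tents with disjoint supports in $(\frac12,1)$. The $i$-th tent has height $1/i$ and width $w_i$, a small constant times $1/(i\log^2(i+1))$. For each $\theta<1$ the numbers $i^{-1}w_i^{-\theta}$ are bounded, so $g$ is H\"older of exponent $\theta$. Let $\psi(s)=\max(1-2s,0)$, and put $f=u_1+u_2$ with
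\begin{align*}
u_1&=1+\max\big(g(x_1),\,\psi(x_2)\big),\\
u_2&=1+\max\big(g(x_2)+\dots+g(x_n),\,n\psi(x_1)\big).
\end{align*}
The function $u_1$ is non-increasing in $x_2$ and constant on the face $x_2=0$. Its nonempty excursion sets therefore deformation retract onto that face, and it is unimodal. The same argument applies to $u_2$ with the face $x_1=0$.

On $[\frac12,1]^n$ we have $f=2+\sum_\nu g(x_\nu)$. Each $n$-tuple of tents $(i_1,\dots,i_n)$ determines a box, and the value of $f$ at its center exceeds all values on its boundary by at least $1/\max_\nu i_\nu$. The boxes are disjoint, so $f$ is not unimodal and $\ucat(f)=2$. Rank the centers of the boxes with all indices at most $r$. The sum of the $n$-th powers of their prominences is at least
\[
\sum_{i=1}^r\frac{i^n-(i-1)^n}{i^n}\ \geq\ \sum_{i=1}^r\frac1i .
\]
This is unbounded in $r$. By Theorem \ref{thm:modes}(i), $f$ has no finite strong decomposition.
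\end{proof}

\section{Conclusions}

Contractibility of intersections alone forces a mixture on $\real^n$ to satisfy polynomial bounds on its persistence, with the dimension as exponent. By Theorem \ref{thm:gap}, ordinary unimodal decompositions do not satisfy the variation inequality \eqref{eq:variation} with any constant when $n\geq 2$. In this sense the strong category is the better behaved invariant, as Baryshnikov and Ghrist expected. Three remarks follow.

\begin{enumerate}
\item
For a piecewise linear density on a triangulated cube, the right side of \eqref{eq:main} is obtained from a single persistence computation \cite{ZC}. The bound is also stable. If $e^{-\epsilon}f\leq g\leq e^{\epsilon}f$, the barcodes of $f$ and $g$ are within $\epsilon$ of each other on a logarithmic scale \cite{CSGO}. So the bars of $f$ with $b/d>e^{2\epsilon}$ give a lower bound on the strong category of every such $g$.

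\item
The proofs in \S\S\ref{sec:setup}--\ref{sec:exact} use compact support only through the compactness of excursion sets at positive levels. Theorems \ref{thm:modes} and \ref{thm:bars} therefore apply to any mixture on $\real^n$ of continuous quasi-concave densities that vanish at infinity.

\item
We have not computed $\scat(f)$ for a general $f$. Inequality \eqref{eq:main} is optimal in the sense of Theorem \ref{thm:sharp}, but it can be far from an equality: $N$ bumps with disjoint supports need $N$ components. For $n\geq 2$, we do not know whether the exponent $n$ in Theorem \ref{thm:lip} can be lowered, or whether \eqref{eq:variation} holds up to a constant for bars of positive degree.
\end{enumerate}

\end{document}
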